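# SHARP CONVERGENCE CONDITIONS FOR A FAMILY OF HYBRID CONJUGATE GRADIENT METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In 2003, Dai proved that a family of hybrid conjugate gradient methods with parameters $\mu_k,\omega_k,\tau_k$ converges under a sufficiently accurate Wolfe line search if one of three extra conditions holds. He asked whether the extra conditions can be dropped. We show that they cannot, even for $C^\infty$ functions of two variables with bounded level sets. We also prove convergence under much weaker conditions, with a larger line search tolerance, for continuously differentiable functions with a bounded level set. For constant parameters, we determine exactly which parameters and Wolfe constants guarantee convergence. For monotone parameter sequences and Wolfe steps obeying a descent safeguard, convergence is guaranteed if and only if $\sum(\mu_k+\omega_k)=\infty$, $\tau_k\to1$, or $\tau_k\to\infty$.

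*Key words and phrases.* Unconstrained optimization, conjugate gradient method, Wolfe line search, global convergence, counterexample.

## 1. Introduction

We study the problem of minimizing a continuously differentiable function $f$ on $\mathbb R^n$ by the conjugate gradient iteration

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_1=-g_1,\qquad d_k=-g_k+\beta_kd_{k-1}\quad(k\ge2),\tag{1.1}$$

where $g_k=\nabla f(x_k)$. The steplengths $\alpha_k>0$ satisfy the Wolfe conditions

$$f(x_{k+1})-f(x_k)\le\delta\alpha_kg_k^Td_k,\tag{1.2}$$

$$g_{k+1}^Td_k\ge\sigma g_k^Td_k,\tag{1.3}$$

with $0<\delta<\sigma<1$. Write $s_k=x_{k+1}-x_k$, $y_k=g_{k+1}-g_k$ and

$$l_k=\frac{g_k^Td_{k-1}}{g_{k-1}^Td_{k-1}}.$$

For descent directions, (1.3) says that $l_k\le\sigma$ for all $k\ge2$. The strong Wolfe conditions require $|l_k|\le\sigma$. We assume throughout that no $g_k$ vanishes, and by convergence we mean

$$\liminf_{k\to\infty}\|g_k\|=0.\tag{1.4}$$

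Gilbert and Nocedal [10] proved (1.4) for nonnegative methods of Polak–Ribière type with Wolfe steps, under a sufficient descent condition. Dai et al. [5] showed that plain descent is enough when the steps satisfy the strong Wolfe conditions. The Dai–Yuan method [6] and its hybrid with the Hestenes–Stiefel method [7] need neither sufficient descent nor strong Wolfe steps. Dai [4] embedded this hybrid in the family

$$\beta_k=\frac{\max\{0,\min\{g_k^Ty_{k-1},\tau_k\|g_k\|^2\}\}}{(\tau_k+\omega_k)g_k^Td_{k-1}+\mu_k\|g_{k-1}\|^2-(1-\mu_k)g_{k-1}^Td_{k-1}},\tag{1.5}$$

where, as everywhere below, $\mu_k\in[0,1]$, $\omega_k\in[0,1-\mu_k]$ and $\tau_k\in[1,\infty)$. The hybrid of [7] is the case $\mu_k=\omega_k=0$, $\tau_k=1$.

The main result of [4], Theorem 4.3, assumes a bounded level set, a Lipschitz gradient and $\tau_kl_k\le\frac14$. It gives (1.4) if, in addition, $l_k$ is bounded, or $\inf\omega_k>0$, or $\inf\mu_k>0$. Dai observes in [4, §6] that this does not cover the hybrid of [7], and asks whether the theorem holds for the whole family. We know of no later answer.

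In this paper we answer the question in the negative and find the conditions that should replace Dai's. Our positive results assume a bounded level set and a continuous gradient. They also assume a safeguard, Condition (D) of §3, which is weaker than $\tau_kl_k\le\frac14$. The results are as follows.

1. **Arbitrary parameters** (Theorem 4.3). The method converges if
$$\sum_{k\in S}\Big(\omega_k+\mu_{k+1}+\frac1{1+|l_k|}\Big)=\infty$$
for every index set $S$ of positive lower density on which $\tau_k$ is bounded. For example, $\omega_k\ge1/k$ is enough, and so is $|l_k|=O(k\log k)$. A second criterion in the same theorem covers the hybrid of [7].

2. **Counterexamples** (Theorem 5.1). Suppose that the parameters and the lower bounds for $l_k$ are prescribed. If the corresponding series converges on a set $S$ with bounded gaps, on which $\tau_k$ stays in a compact subset of $(1,\infty)$, then the method can fail. This includes $\mu_k=\omega_k=0$, $\tau_k\equiv\tau>1$, for all Wolfe constants.

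3. **Necessary and sufficient conditions** (Theorem 5.3). These results match for monotone parameter sequences. For constant parameters we also find the exact range of $\sigma$.

Counterexamples in which the iterates approach a polygon go back to Powell [13]; see also [3]. Two recent examples are related to ours. Diao [8] shows that the Hestenes–Stiefel and BFGS methods can fail in the plane for all Wolfe constants, on a function with unbounded level sets. Lucambio Pérez and Prudente [12] show that the vector optimization version of the Dai–Yuan method can fail with Wolfe steps on a problem with two objectives. Neither example concerns (1.5). Convergence without a Lipschitz gradient was obtained in [11] for a different formula, which is truncated so as to enforce an angle condition.

Basic identities are collected in §2. We treat descent in §3, convergence in §4, and the counterexamples and classification in §5. The last section discusses what remains open.

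## 2. Basic relations for the family

As in [4], let $\psi_k=-g_k^Td_k$ and $r_k=\psi_k/\|g_k\|^2$, so that $r_1=1$. When $\psi_k>0$, we use the normalization of [6] and put

$$v_k=d_k/\psi_k,\qquad V_k=\|v_k\|,\qquad u_k=d_k/\|d_k\|.$$

Then $g_k^Tv_k=-1$ and $g_{k+1}^Tv_k=-l_{k+1}$, and (1.2) reads

$$f(x_k)-f(x_{k+1})\ge\delta\|s_k\|/V_k.\tag{2.1}$$

When $\psi_{k-1}>0$, define

$$\theta_k=\max\Big\{0,\min\Big\{\frac{g_k^Ty_{k-1}}{\|g_k\|^2},\tau_k\Big\}\Big\},\qquad q_k=1-\mu_k+\frac{\mu_k}{r_{k-1}},$$

$$\zeta_k=q_k-(\tau_k+\omega_k)l_k,\qquad \eta_k=\zeta_k+\theta_kl_k=q_k-(\tau_k-\theta_k+\omega_k)l_k.\tag{2.2}$$

The numerator of (1.5) is $\theta_k\|g_k\|^2$ and its denominator is $\zeta_k\psi_{k-1}$. Since $0\le\theta_k\le\tau_k$,

$$\zeta_k\ge\eta_k\ge q_k>0\ \text{ if }l_k\le0,\qquad \eta_k\ge\zeta_k\ \text{ if }l_k\ge0.\tag{2.3}$$

Let $P_k$ be the orthogonal projection onto $g_k^\perp$.

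**Lemma 2.1.** *Suppose that $\psi_{k-1}>0$ and $\zeta_k>0$. Then $\eta_k>0$ and $\psi_k>0$. With $\rho_k=\theta_k/\eta_k$, we have*

$$r_k=\frac{\eta_k}{\zeta_k},\qquad \frac1{r_k}=1-\rho_kl_k,\tag{2.4}$$

$$v_k=-\frac{g_k}{\|g_k\|^2}+\rho_kP_kv_{k-1}.\tag{2.5}$$

*Proof.* By (2.3), $\eta_k>0$. From (1.1),
$$\psi_k=\|g_k\|^2+\beta_kl_k\psi_{k-1}=\|g_k\|^2(1+\theta_kl_k/\zeta_k).$$
This gives (2.4) and $\psi_k>0$. Hence $\beta_k\psi_{k-1}/\psi_k=\rho_k$, and $v_k=-g_k/\psi_k+\rho_kv_{k-1}$. Thus $P_kv_k=\rho_kP_kv_{k-1}$, which together with $g_k^Tv_k=-1$ gives (2.5). □

Our examples belong to the class $\mathcal F$ of functions in $C^\infty(\mathbb R^2)$ that equal $\|x\|^2$ outside a compact set. These functions have bounded level sets and globally Lipschitz gradients. The next lemma lets us prescribe finitely many initial steps.

**Lemma 2.2.** *Let $g_1,\dots,g_K$ and $d_1,\dots,d_{K-1}$ be vectors in $\mathbb R^2$ with $g_k^Td_k<0$ for $k<K$. Let $F\in C^\infty(\mathbb R^2)$, and let $x_K$ be an interior point of a closed disc $B$ with $\nabla F(x_K)=g_K$. Then there are $f\in\mathcal F$, equal to $F$ on $B$, and $\alpha_1,\dots,\alpha_{K-1}>0$ such that the points $x_k=x_{k+1}-\alpha_kd_k$ satisfy $\nabla f(x_k)=g_k$ and (1.2) for $k<K$.*

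*Proof.* Choose $\alpha_{K-1},\dots,\alpha_1$ in turn, so large that $x_{K-1},\dots,x_1$ are distinct and lie outside $B$. Put $f_K=F(x_K)$ and $f_k=f_{k+1}-\alpha_kg_k^Td_k$. A smooth partition of unity gives a function that equals $F$ on $B$, equals $f_k+g_k^T(x-x_k)$ near $x_k$ for $k<K$, and equals $\|x\|^2$ outside a large disc. □

## 3. Descent property

We replace the requirement $\tau_kl_k\le\frac14$ by the following one.

**Condition (D).** *There is a constant $z\in(0,1]$ such that*

$$\mu_kz+\Big(\omega_k+\frac{\tau_k}z\Big)l_k\le1\qquad\text{for all }k\ge2.\tag{3.1}$$

*If $z=1$, we also require $\inf\mu_k>0$.*

If $\tau_kl_k\le\frac14$, then for $z=\frac12$ the left side of (3.1) is at most $\frac12\mu_k+\frac14\omega_k+\frac12\le1$. So Dai's requirement implies (D).

Put

$$\bar r_k=\max\{1,r_k\},\qquad h_k=\bar r_{k-1}\min\{\zeta_k,\eta_k\}.$$

The next proof is an induction on $r_k$ of the kind used in [1, 4].

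**Theorem 3.1.** *Under Condition (D), the method (1.1), (1.5) is well defined and every $d_k$ is a descent direction. There is a constant $c\in(0,1]$ such that*

$$h_k\ge c,\qquad h_k\ge q_k-1\qquad\text{for all }k\ge2.\tag{3.2}$$

*If $z<1$, then also $r_k\le1/(1-z)$ for all $k$.*

*Proof.* Assume that $r_{k-1}>0$, and that $r_{k-1}\le1/(1-z)$ if $z<1$. This is true for $k=2$. Note that $q_k\ge1/\bar r_{k-1}$.

If $l_k\le0$, then (2.3) and (2.4) give $0<r_k\le1$ and $h_k\ge\bar r_{k-1}q_k\ge\max\{1,q_k\}$.

Now let $l_k>0$, so that $h_k=\bar r_{k-1}\zeta_k$. If $z=1$, then (3.1) gives $\zeta_k\ge\mu_k/r_{k-1}$, and so $h_k\ge\inf_j\mu_j>0$. If $z<1$, then

$$q_k\ge1-\mu_kz\ge(\omega_k+\tau_k/z)l_k.$$

Hence $\zeta_k\ge\tau_kl_k(1-z)/z>0$ and $r_k=1+\theta_kl_k/\zeta_k\le1/(1-z)$. Since $\omega_k\le\tau_k$, we also have

$$(\tau_k+\omega_k)l_k\le\frac{\tau_k+\omega_k}{\omega_k+\tau_k/z}\,q_k\le\frac{2z}{1+z}\,q_k,$$

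so $h_k\ge(1-z)/(1+z)$. For either range of $z$ we have $\zeta_k>0$, and (3.1) gives $(\tau_k+\omega_k)l_k\le1$. Thus $h_k\ge\zeta_k\ge q_k-1$. Lemma 2.1 completes the induction. □

For constant parameters $\mu,\omega,\tau$, define

$$\sigma^*=\max_{0\le z\le1}\frac{z(1-\mu z)}{\tau+\omega z}.\tag{3.3}$$

Call $\sigma$ *admissible* if $\sigma<\sigma^*$, or if $\sigma=\sigma^*$ and $\mu>0$. For $\mu=1$ we have $\sigma^*=1/(4\tau)$, the value in [4]. For every $\mu<1$, taking $z=\frac12$ shows that $\sigma^*>1/(4\tau)$. For $\mu=0$ we have $\sigma^*=1/(\tau+\omega)$.

**Proposition 3.2.** *Let the parameters be constant. If $\sigma$ is admissible, then (1.3) implies Condition (D). Otherwise there are $f\in\mathcal F$, a starting point and finitely many strong Wolfe steps after which (1.5) has a positive numerator and a zero denominator.*

*Proof.* With $l_k$ replaced by $\sigma$, (3.1) is equivalent to $\sigma\le z(1-\mu z)/(\tau+\omega z)$. If $\sigma<\sigma^*$, this holds for some $z\in(0,1)$. If $\sigma=\sigma^*$, it holds for some $z\in(0,1]$. This proves the first claim.

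Suppose that $\sigma$ is not admissible. Put $z_2=0$, and for $k\ge3$ let

$$z_k=\frac{\tau\sigma}{1-\mu z_{k-1}-\omega\sigma}\qquad\text{as long as}\qquad1-\mu z_{k-1}>(\tau+\omega)\sigma.$$

These numbers are nondecreasing and lie in $[0,1)$. If $\mu=0$, the inequality already fails for $k=3$. If $\mu>0$ and it never fails, then $z_k\to z\in(0,1]$ with $\sigma=z(1-\mu z)/(\tau+\omega z)\le\sigma^*$, a contradiction. So it fails for a first index $K\ge3$.

Prescribe $l_k=\sigma$ for $3\le k<K$ and $l_K=(1-\mu z_{K-1})/(\tau+\omega)\in(0,\sigma]$. Take $g_1=(-\epsilon,0)^T$ and $g_2=(0,1)^T$ with $\epsilon>0$. Then $l_2=0$, $r_2=1$ and $v_2=(1/\epsilon,-1)^T$. For $3\le k\le K$ put

$$g_k=-\frac{g_{k-1}}\tau-\Big(l_k+\frac1\tau\Big)\frac{v_{k-1}}{V_{k-1}^2},$$

so that $g_k^Tv_{k-1}=-l_k$, as required.

Let $\epsilon\to0$. Assume inductively that $V_{k-1}\to\infty$, that $g_{k-1}$ has a nonzero limit, and that $1/r_{k-1}=1-z_{k-1}$ for small $\epsilon$. Then $g_k$ has a nonzero limit and $g_k^Ty_{k-1}/\|g_k\|^2\to1+\tau$. Hence $\theta_k=\tau$ for small $\epsilon$, and $\zeta_k=1-\mu z_{k-1}-(\tau+\omega)l_k$.

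For $k<K$ this gives $\zeta_k>0$, $\rho_k\ge1$ and $1/r_k=1-z_k$. By (2.5), $V_k^2\ge V_{k-1}^2-\sigma^2/\|g_k\|^2\to\infty$, so the induction continues. For $k=K$ it gives $\zeta_K=0$. Fix a small $\epsilon$ and apply Lemma 2.2 with $F(x)=g_K^Tx$. □

## 4. Global convergence

**Assumption 4.1.** *The level set $\mathcal L=\{x:f(x)\le f(x_1)\}$ is compact, and $f$ is continuously differentiable in a neighborhood of $\mathcal L$.*

The lower and upper densities of a set $S$ of positive integers are the lower and upper limits of $|S\cap[1,N]|/N$ as $N\to\infty$. Define

$$p_k=\frac{g_k^Tu_{k-1}}{\|g_k\|}=-\frac{l_k}{\|g_k\|V_{k-1}},\qquad\epsilon_k=\frac1{\|g_k\|V_k}.$$

The two terms in (2.5) are orthogonal, and therefore

$$V_k^2(1-\epsilon_k^2)=\rho_k^2V_{k-1}^2(1-p_k^2).\tag{4.1}$$

We first describe a run that does not converge. The idea that such a run takes many long steps, and so cannot keep a nearly fixed direction in a bounded set, is due to Gilbert and Nocedal [10]. Here sufficient descent is not available, and the directions may turn sharply. We show that they must do so on a set of positive lower density.

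**Lemma 4.2.** *Suppose that Assumption 4.1 holds. Consider the method (1.1), (1.5) with Wolfe steps satisfying Condition (D), and suppose that $\|g_k\|\ge\gamma>0$ for all $k$. Then:*

*(i) $\theta_k\le\Theta$ for a constant $\Theta\ge1$, $\sum_k\|s_k\|/V_k<\infty$, and $V_k\to\infty$.*

*(ii) For every $\varepsilon>0$ there are $t,\lambda>0$ and a set $E$ of upper density at most $\varepsilon$ such that*

$$\theta_k\ge th_k,\qquad\|y_{k-1}\|\ge\gamma tc,\qquad\|s_{k-1}\|\ge\lambda\qquad(k\notin E).$$

*(iii) For some $\kappa>0$, the set $T=\{k:p_k\ge\kappa\}$ has lower density at least $\kappa$.*

*Proof.* (i) The iterates lie in $\mathcal L$, where $\nabla f$ is bounded and uniformly continuous. The first claim follows from

$$\theta_k\le\|y_{k-1}\|/\gamma,\tag{4.2}$$

and the second from summing (2.1). By (1.3), $y_k^Tv_k\ge1-\sigma$, so $\|y_k\|V_k\ge1-\sigma$. If $V_k$ were bounded along a subsequence, then $s_k\to0$ along it, and hence $y_k\to0$. This is a contradiction.

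(ii) By (i), $\epsilon_k\to0$. So (4.1) gives $V_k\le2\rho_kV_{k-1}$ for all $k\ge k_0$, for some $k_0\ge2$. By (2.4), $\bar r_k=\eta_k/\min\{\zeta_k,\eta_k\}$. Thus $W_k=\bar r_kV_k$ satisfies

$$\frac{W_k}{W_{k-1}}\le\frac{2\theta_k}{h_k}\le\frac{2\Theta}c\qquad(k\ge k_0).$$

For $0<t<\frac12$, let $E$ consist of the indices $k<k_0$ and those with $\theta_k<th_k$. Then

$$W_N\le W_{k_0-1}(2\Theta/c)^N(2t)^{|E\cap[k_0,N]|}.$$

Since $W_N\to\infty$, the upper density of $E$ is at most $\log(2\Theta/c)/\log(1/(2t))$. This is at most $\varepsilon$ for small $t$. For $k\notin E$, (4.2) and (3.2) give $\|y_{k-1}\|\ge\gamma tc$. Uniform continuity then provides $\lambda$.

(iii) For large $k$ we have $\epsilon_k<1$, so $\rho_kP_kv_{k-1}\ne0$. Let $w$ be the unit vector in its direction. By (2.5),

$$u_{k-1}=p_k\frac{g_k}{\|g_k\|}+\sqrt{1-p_k^2}\,w,\qquad u_k=-\epsilon_k\frac{g_k}{\|g_k\|}+\sqrt{1-\epsilon_k^2}\,w.$$

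Comparing both vectors with $w$ gives $\|u_k-u_{k-1}\|\le2|p_k|+2\epsilon_k$.

Let $\Delta$ be the diameter of $\mathcal L$. Summation by parts yields

$$\sum_{k=1}^N\|s_k\|=u_N^T(x_{N+1}-x_1)-\sum_{k=2}^N(u_k-u_{k-1})^T(x_k-x_1)\le\Delta\Big(1+\sum_{k=2}^N\|u_k-u_{k-1}\|\Big).$$

This is a polygonal form of the Fáry–Chakerian inequality between length and total curvature [2, 9]. By (ii) with $\varepsilon=\frac12$, the left side is at least $(\lambda/2-o(1))N$. Hence, with $\kappa=\lambda/(8\Delta)$,

$$\liminf_{N\to\infty}\frac1N\sum_{k=2}^N|p_k|\ge2\kappa.$$

Since $p_k\ge-\sigma/(\gamma V_{k-1})$ and $V_{k-1}\to\infty$, we have $|p_k|\le\kappa$ for all large $k\notin T$. Since $|p_k|\le1$ on $T$, the claim follows. □

We can now prove the main theorem. The parameters in it may depend on the iterates.

**Theorem 4.3.** *Suppose that Assumption 4.1 holds. Consider the method (1.1), (1.5) with Wolfe steps satisfying Condition (D). Then (1.4) holds under either of the following conditions.*

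*(a) For every set $S\subset\{2,3,\dots\}$ of positive lower density on which $\tau_k$ is bounded,*

$$\sum_{k\in S}\Big(\omega_k+\mu_{k+1}+\frac1{1+|l_k|}\Big)=\infty.\tag{4.3}$$

*(b) With $\chi_k=\tau_k-1+\mu_k+\omega_k$,*

$$\liminf_{N\to\infty}\frac1N\sum_{k=2}^N\min\{1,\chi_k\}=0.\tag{4.4}$$

*Proof.* Suppose that $\|g_k\|\ge\gamma>0$ for all $k$, and take $\kappa$ and $T$ from Lemma 4.2. We show that both conditions fail.

(a) Take $E,t,\lambda$ from Lemma 4.2(ii) with $\varepsilon=\kappa/3$. The set

$$S=\{k\in T:k\notin E,\ k+1\notin E\}$$

has lower density at least $\kappa/3$. For $k\in S$ we have $-l_k\ge\kappa\gamma V_{k-1}$ and $\|s_{k-1}\|\ge\lambda$. So Lemma 4.2(i) gives

$$\sum_{k\in S}\frac1{|l_k|}<\infty.\tag{4.5}$$

Let $k\in S$. Since $l_k<0$, we have $\eta_k\le h_k\le\theta_k/t$. Thus $\rho_k\ge t$, and by (2.2),

$$(\tau_k-\theta_k+\omega_k)|l_k|\le\eta_k\le\Theta/t.$$

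With (4.5) and $\theta_k\le\min\{\tau_k,\Theta\}$, this shows that $\sum_{k\in S}\omega_k<\infty$ and that $\tau_k$ is bounded on $S$.

Next, (2.4) gives $1/r_k\ge t|l_k|$. Since $k+1\notin E$, it follows from (3.2) that

$$t\mu_{k+1}|l_k|\le\frac{\mu_{k+1}}{r_k}\le q_{k+1}\le1+h_{k+1}\le1+\frac\Theta t.$$

Hence $\sum_{k\in S}\mu_{k+1}<\infty$ as well, and (4.3) fails for $S$.

(b) If $z=1$ in Condition (D), then $\inf\mu_k>0$ and (4.4) fails. Let $z<1$. By Theorem 3.1, $\eta_k\ge c(1-z)$. Since $l_k\le1$, (2.2) gives

$$\eta_k\ge1-\mu_k-(\tau_k-\theta_k+\omega_k)=\theta_k-\chi_k.$$

Therefore

$$\rho_k\le1+\frac{\min\{\Theta,\chi_k\}}{\eta_k}\le1+C\min\{1,\chi_k\},\qquad C=\frac\Theta{c(1-z)}.$$

Taking logarithms in (4.1), we get for large $k$

$$\log V_k-\log V_{k-1}\le C\min\{1,\chi_k\}-\tfrac12p_k^2+o(1).$$

Sum this inequality, and use $V_N\to\infty$ and Lemma 4.2(iii). It follows that the lower limit in (4.4) is at least $\kappa^3/(2C)>0$. □

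**Corollary 4.4.** *Suppose that Assumption 4.1 holds and that the steps satisfy the Wolfe conditions and Condition (D). Then the method (1.1), (1.5) satisfies (1.4) in each of the following cases:*

*(i) $\omega_k+\mu_{k+1}+(1+|l_k|)^{-1}\ge e_k$ for all large $k$, where $e_k\ge0$ is nonincreasing and $\sum e_k=\infty$;*

*(ii) $\tau_k\to\infty$;*

*(iii) $\tau_k\to1$, $\mu_k\to0$ and $\omega_k\to0$;*

*(iv) $f$ is convex.*

*Proof.* (i) If $S=\{k_1<k_2<\cdots\}$ has positive lower density, then $k_i\le Mi$ for some integer $M$ and all $i$. Hence
$$\sum_ie_{k_i}\ge\sum_ie_{Mi}\ge M^{-1}\sum_{k\ge M}e_k=\infty,$$
and (a) holds.

In case (ii), condition (a) holds vacuously. In case (iii), condition (b) holds.

(iv) If (1.4) fails, Lemma 4.2(ii) gives a subsequence along which $x_{k-1}\to x'$ and $x_k\to x''$, with $\nabla f(x')\ne\nabla f(x'')$. The sequence $f(x_k)$ converges and $g_k^Ts_k\to0$. So $f(x')=f(x'')$ and $\nabla f(x')^T(x''-x')=0$. Thus $x''$, like $x'$, minimizes the convex function $f(x)-\nabla f(x')^Tx$. Hence $\nabla f(x'')=\nabla f(x')$, a contradiction. □

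All three cases of [4, Theorem 4.3] are contained in case (i) with constant $e_k$. Under Assumption 4.1, case (iii) contains the hybrid of [7] for every $\sigma<1$, because $\sigma^*=1$ for that method. Case (iv) was obtained in [4] for uniformly convex functions.

## 5. Counterexamples and sharpness

In this section the parameters are prescribed in advance. We allow the line search to impose the further restriction

$$l_k\ge-\Lambda_k,\tag{5.1}$$

where the numbers $\Lambda_k\in[0,\infty]$ are also prescribed and $1/\infty=0$. The Wolfe search has $\Lambda_k=\infty$, and the strong Wolfe search has $\Lambda_k=\sigma$. An infinite set of indices has *bounded gaps* if the differences of its consecutive elements are bounded.

**Theorem 5.1.** *Let $0<\delta<\sigma<1$. Suppose that there is a set $S$ with bounded gaps such that*

$$1<\inf_{k\in S}\tau_k\le\sup_{k\in S}\tau_k<\infty,\qquad\sum_{k\in S}\Big(\omega_k+\mu_{k+1}+\frac1{1+\Lambda_k}\Big)<\infty.\tag{5.2}$$

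*Then there are $f\in\mathcal F$, a starting point and Wolfe steps for which the method (1.1), (1.5) is well defined, generates descent directions, and satisfies*

$$-\Lambda_k\le l_k\le0\ \text{ for all }k\ge2,\qquad l_k=0\ \text{ for }k\notin S,\qquad\inf_k\|g_k\|>0.$$

*In particular, both $\tau_kl_k\le\frac14$ and Condition (D) hold.*

The iterates will run around a polygon. At each vertex the step overshoots and the gradient changes sides, which multiplies $V_k$ by nearly $\tau_k$. Gradients that change sides also drive the example in [8]. Along each side we take steps with $l_k=0$, and use them to regulate $V_k$.

**The polygon.** After keeping only every third element of $S$, we may assume that its gaps lie in $[3,M]$ for an integer $M$. Let $\tau_-$ and $\tau_+$ be the infimum and supremum in (5.2). Choose $\nu=2\pi/N$ with an integer $N>16$, and numbers $t,\lambda\in(0,1)$, such that

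$$t<\frac1{4\tau_+},\qquad\lambda\tau_-(1-t)^M\cos2\nu>1.\tag{5.3}$$

This is possible because $\tau_->1$.

On each side of a regular $N$-gon of side length $2\cos\nu$, erect outward an isosceles triangle with legs of length one. The legs form a simple closed polygon. Number its vertices $A_j$ counterclockwise and periodically, and put $a_j=A_{j+1}-A_j$.

The polygon turns alternately left by $2\nu$ and right by $\nu$. Let $\nu_j\in\{\nu,2\nu\}$ be the size of the turn at $A_j$, and let $b_j$ be the unit normal to $a_j$ with $b_j^Ta_{j-1}>0$. These normals lie alternately to the right and to the left of the polygon, so

$$a_j=\cos\nu_{j+1}\,a_{j+1}+\sin\nu_{j+1}\,b_{j+1},\qquad b_{j+1}^Tb_j=-\cos\nu_{j+1}.\tag{5.4}$$

**The function.** For the side from $A_j$ to $A_{j+1}$, use polar coordinates $(R,\varphi)$ centered at its end point:

$$x=A_{j+1}+R(-\cos\varphi\,a_j+\sin\varphi\,b_j),\qquad R>0,\quad|\varphi|<\pi/2.$$

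Mark the points with $\varphi=0$ and $R=R^*$, where

$$R^*\in\{1\}\cup\{t^i,\ (1-t)t^i:1\le i\le M\}.$$

The marked points of all the sides are distinct and finite in number. So we can fix $F\in C^\infty(\mathbb R^2)$ such that, in the coordinates of each side $j$,

$$F=\begin{cases}\varphi&\text{near }A_j,\\ \varphi+\frac12(R-R^*)^2&\text{near the marked point of radius }R^*<1.\end{cases}\tag{5.5}$$

In particular, $F(A_j)=0$ and $\nabla F(A_j)=b_j$.

We say that iterate $k$ is *aligned with side $j$* if

$$\psi_k>0,\qquad a_j^Td_k>0,\qquad1\le1/r_k\le1+V_k.\tag{5.6}$$

**Lemma 5.2.** *There are constants $\iota\in(0,1)$ and $C\ge1$ with the following property. Let $k<k'$ be consecutive elements of $S$. Suppose that iterate $k$ of the method applied to $F$ is aligned with side $j$, and that*

$$\|x_k-A_j\|\le\iota,\qquad\varepsilon:=\frac1{V_k}+\mu_{k+1}+\omega_{k'}\le\iota.$$

*Then the method can be continued by Wolfe steps, through points at distance at most one from the polygon and with gradients of norm at least $\frac12$, so that iterate $k'$ is aligned with side $j+1$ and*

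$$l_{k+1}=\dots=l_{k'-1}=0,\qquad-V_k\le l_{k'}<0,\tag{5.7}$$

$$|F(x_{k'})-F(x_k)|\le C\varepsilon,\qquad\|x_{k'}-A_{j+1}\|\le C(|F(x_k)|+\varepsilon).\tag{5.8}$$

*Moreover, we can arrange whichever of the following we choose:*

$$\text{(I)}\quad\frac1{2\tau_+V_k}\le\frac1{V_{k'}}\le\lambda\varepsilon,\qquad\qquad\text{(II)}\quad\frac2{V_k}\le\frac1{V_{k'}}\le C\varepsilon.$$

*Proof.* The constants in $O(\cdot)$ depend only on $F$, $M$, $\tau_\pm$, $t$ and $\nu$. The symbol $o(1)$ denotes a quantity that tends to zero with $\iota$, uniformly in $j$, $k$, $k'$ and the iterate. There are at most $M$ steps, so the estimates stay uniform through the induction below.

For (I), choose the target radii $R_m^*=t^{m-k}$ for $k\le m<k'$. For (II), change only the last of them, to $R^*_{k'-1}=(1-t)R^*_{k'-2}$. Since $k'-k\ge3$, all these radii are marked, and $R^*_{k'-1}\le t$.

In the coordinates of side $j$, put

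$$b(x)=R\nabla\varphi=\sin\varphi\,a_j+\cos\varphi\,b_j,\qquad R_m=R(x_m),\qquad w_m=-b(x_m)^Tu_m.$$

*Step 1: moving along the side.* We construct the iterates with $k\le m<k'$ so that

$$R_m=R_m^*+o(1),\qquad u_m=a_j+o(1),\qquad g_m=b_j/R_m^*+o(1),\tag{5.9}$$

$$\varphi(x_m)=F(x_k)+O(\varepsilon),\qquad F(x_m)=F(x_k)+O(\varepsilon),\tag{5.10}$$

$$(1-o(1))\frac{R_m}{V_m}\le w_m=O(\varepsilon).\tag{5.11}$$

For $m=k$ we have $F(x_k)=\varphi(x_k)=o(1)$ and $g_k=b(x_k)/R_k$. Hence $w_k=R_k/V_k$. Since $a_j^Tu_k>0$, it follows that $u_k=a_j+o(1)$. So (5.9)–(5.11) hold for $m=k$.

Assume that they hold for some $m<k'-1$, and consider the ray $x=x_m+su_m$. Until $R$ falls to $R^*_{m+1}/2$, the ray stays within $o(1)$ of side $j$. The vector $R\,b(x)$ is obtained by rotating $x-A_{j+1}$ through a fixed right angle. Hence $R\,b(x)^Tu_m$ is constant on the ray, and

$$\frac{d\varphi}{ds}=-\frac{R_mw_m}{R^2},\qquad\frac{dR}{ds}=-1+o(1).\tag{5.12}$$

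Near the next target point, (5.5) therefore gives

$$\frac{dF}{ds}=-\frac{R_mw_m}{R^2}-(1+o(1))(R-R^*_{m+1}).$$

This derivative is negative at $R=R^*_{m+1}$. It is positive at $R=R^*_{m+1}-C'w_m$ for a suitable constant $C'$. Let $x_{m+1}$ be a zero between these two points. Then $l_{m+1}=0$ and

$$F(x_{m+1})=\varphi(x_{m+1})+O(w_m^2).$$

Together with (5.12), this proves (5.10) and the first and third parts of (5.9) for $m+1$.

We check the decrease of $F$. On the step we have $R\le R_m$. Also $F(x_m)\ge\varphi(x_m)$, and $\|s_m\|$ is bounded away from zero. So (5.12) and (5.11) give

$$F(x_m)-F(x_{m+1})\ge\frac{\|s_m\|w_m}{R_m}-O(w_m^2)=(1-o(1))\frac{\|s_m\|w_m}{R_m}\ge(1-o(1))\frac{\|s_m\|}{V_m}.$$

For small $\iota$ this implies (2.1), so the step is a Wolfe step.

Now consider the new direction. The gradient estimates give

$$\theta_{m+1}=\frac{g_{m+1}^Ty_m}{\|g_{m+1}\|^2}=1-\frac{R^*_{m+1}}{R^*_m}+o(1)\in(0,1).\tag{5.13}$$

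Thus $\theta_{m+1}=1-t+o(1)$, except that $\theta_{k'-1}=t+o(1)$ in case (II). Since $l_{m+1}=0$, Lemma 2.1 gives $r_{m+1}=1$ and the orthogonal decomposition

$$v_{m+1}=-\frac{g_{m+1}}{\|g_{m+1}\|^2}+\frac{\theta_{m+1}}{q_{m+1}}v_m.\tag{5.14}$$

Here $q_{m+1}=1$ if $m>k$, while $1\le q_{k+1}\le1+\mu_{k+1}V_k$ by (5.6). Consequently,

$$\frac1{V_{m+1}}\le\frac{1/V_k+\mu_{k+1}}{\theta_{k+1}\cdots\theta_{m+1}}=O(\varepsilon),\qquad V_{m+1}\le(\theta_{m+1}+o(1))V_m.\tag{5.15}$$

It follows that $u_{m+1}=u_m+O(\varepsilon)$, which completes (5.9). Finally, the inner product of (5.14) with $-b(x_{m+1})/V_{m+1}$ is

$$w_{m+1}=(1+o(1))\frac{R_{m+1}}{V_{m+1}}+\frac{\theta_{m+1}V_m}{q_{m+1}V_{m+1}}\cdot\frac{R_mw_m}{R_{m+1}}.$$

The first factor of the last term lies in $(0,1]$ by (5.14). This proves (5.11) for $m+1$.

*Step 2: reaching the next vertex.* Let $m=k'-1$ and $\nu'=\nu_{j+1}$. The point $\bar x$ of the ray $x_m+su_m$ that is nearest to $A_{j+1}$ satisfies

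$$\|\bar x-A_{j+1}\|=R_mw_m=O(\varepsilon),\qquad\|\bar x-x_m\|=R_m^*+o(1).$$

Hence $F(\bar x)=O(\varepsilon)$. By (5.4), $\nabla F(A_{j+1})^Tu_m=\sin\nu'+o(1)$. So in a fixed neighborhood of $A_{j+1}$, the derivative of $F$ along the ray is at least $\frac12\sin\nu$. There is therefore a point $x_{k'}$ on the ray with

$$F(x_{k'})=F(x_m)-\frac1{V_m}=F(x_k)+O(\varepsilon),\qquad\|x_{k'}-\bar x\|=O(|F(x_k)|+\varepsilon).$$

This proves (5.8). Since $\|s_m\|\le t+o(1)<1$, the step satisfies (2.1). Moreover, $g_{k'}=b_{j+1}+o(1)$, so (5.4) gives

$$l_{k'}=-(\sin\nu'+o(1))V_m,\qquad P_{k'}v_m=V_m(\cos\nu'\,a_{j+1}+o(1)).\tag{5.16}$$

Thus $l_{k'}<0$, and the step is a Wolfe step. By (5.15), $V_m\le V_k$, so (5.7) holds.

*Step 3: turning.* By (5.3), (5.4) and $R_m^*\le t$,

$$\frac{g_{k'}^Ty_m}{\|g_{k'}\|^2}=1+\frac{\cos\nu'}{R_m^*}+o(1)>\tau_+.$$

Hence $\theta_{k'}=\tau_{k'}$. Since $r_m=1$, it follows from (2.2) that

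$$\rho_{k'}=\frac{\tau_{k'}}{1+\omega_{k'}|l_{k'}|}.$$

Now (2.5), (5.16) and $|l_{k'}|\le V_m$ give

$$\frac1{V_{k'}}\le\frac{1+o(1)}{\tau_-\cos2\nu}\Big(\frac1{V_m}+\omega_{k'}\Big),\qquad V_{k'}\le(\tau_++o(1))V_m.\tag{5.17}$$

In case (I), (5.15) gives $1/V_m+\omega_{k'}\le(1+o(1))(1-t)^{-M}\varepsilon$. With (5.3), (5.17) and $V_m\le V_k$, this proves (I). In case (II), (5.15) gives $1/V_m=O(\varepsilon)$ and $V_m\le(t+o(1))V_k$. With (5.17) and $t\tau_+<\frac14$, this proves (II).

It remains to verify alignment. Since $1/V_{k'}=o(1)$, (2.5) and (5.16) give $u_{k'}=a_{j+1}+o(1)$. Since $\nu'<\pi/4$, (5.16) also gives $|l_{k'}|\le\|P_{k'}v_m\|$. By (2.4) and (2.5),

$$1\le1/r_{k'}=1+\rho_{k'}|l_{k'}|\le1+V_{k'}.$$

All the points constructed are within $o(1)$ of the polygon, and all the gradients have norm at least $1-o(1)$. □

*Proof of Theorem 5.1.* Write $S=\{k_1<k_2<\cdots\}$. After discarding finitely many elements, we may assume that $k_1\ge2$ and that $\Lambda_k\ge1$ on $S$. Put

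$$G_i=\mu_{k_i+1}+\omega_{k_{i+1}},\qquad H_i=\sum_{m\ge i}\frac{2^{i-m}}{\Lambda_{k_{m+1}}}.$$

Then $H_i\ge1/\Lambda_{k_{i+1}}$ and $H_{i+1}\le2H_i$. By (5.2), $\sum(G_i+H_i)<\infty$. With the constants of Lemma 5.2, let

$$C_1=1+\frac{1+4\tau_+C}{1-\lambda},\qquad\xi=\frac\iota{C(C+1)C_1}.$$

Discard further initial elements of $S$, and renumber, so that $\sum_i(G_i+H_i)\le\xi$.

*The initial steps.* Let $K=k_1$. Starting from any $g_1\ne0$, choose nonzero vectors $g_2,\dots,g_K\in\mathbb R^2$ with $g_k^Td_{k-1}=0$ and $g_k^Tg_{k-1}\ge0$, where the $d_k$ are given by (1.1) and (1.5). For $2\le k\le K$ we then have $l_k=0$, $r_k=\eta_k=1$ and $g_k^Ty_{k-1}\le\|g_k\|^2$. By (2.5),

$$\|g_K\|^2V_K^2=1+\theta_K^2\|g_K\|^2V_{K-1}^2.$$

Vary the length of $g_K$, keeping its direction. The right side is continuous. It tends to $1$ as $\|g_K\|\to0$, and to $\infty$ as $\|g_K\|\to\infty$, because then $\theta_K\to1$. So we can arrange that $\|g_K\|V_K=1/\xi$.

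Multiplying all the vectors by a common positive factor, or by an orthogonal matrix, changes neither the $\beta_k$ nor this product. We may therefore assume that

$$g_K=b_1,\qquad v_K=-b_1+\sqrt{\xi^{-2}-1}\;a_1.$$

Apply Lemma 2.2 with $x_K=A_1$ and with a disc $B$ whose interior contains all points at distance at most one from the polygon. This gives $f\in\mathcal F$ and the first $K-1$ steps. Iterate $k_1$ is aligned with side $1$, and $F(x_{k_1})=0$.

*The remaining steps.* Put $X_i=1/V_{k_i}$, so that $X_1=\xi\ge H_1$. We apply Lemma 5.2 repeatedly, with $k=k_i$ and $j=i$. We choose (I) if $X_i\ge4\tau_+H_i$, and (II) otherwise. If $X_i\ge H_i$, then in both cases

$$X_{i+1}\ge2H_i\ge H_{i+1},\qquad X_{i+1}\le\lambda X_i+4\tau_+C(G_i+H_i).\tag{5.18}$$

We must check that the lemma remains applicable. Suppose that the construction has reached $k_i$. Summing the second inequality in (5.18) gives

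$$\sum_{m\le i}(X_m+G_m)\le C_1\xi\le\iota.$$

The first inequality in (5.8) then gives $|F(x_{k_m})|\le CC_1\xi$ for $m\le i$. The second gives $\|x_{k_i}-A_i\|\le C(C+1)C_1\xi=\iota$. So the hypotheses of the lemma hold at $k_i$, and the construction never stops.

By (5.7) and $X_i\ge H_i$,

$$|l_{k_{i+1}}|\le V_{k_i}\le\Lambda_{k_{i+1}}.$$

All other $l_k$ vanish, and $\|g_k\|\ge\frac12$ for $k\ge K$. □

The theorem applies to $\mu_k=\omega_k=0$ with $\tau_k\equiv2$ or $\tau_k\equiv4$, two of the parameter choices tested in [4, §5]. The example for $\tau_k\equiv4$ also works for the adaptive rule

$$\tau_k=\max\{1,\min\{\nu_0/|l_{k-1}|,4\}\},\qquad\nu_0>0,$$

of [4, (5.2)], with $\nu_0/0=\infty$. Indeed, at $k=k_2,k_3,\dots$ we have $l_{k-1}=0$, so the rule gives $\tau_k=4$. At every other index, $l_k=0$ and $g_k^Ty_{k-1}\le\|g_k\|^2$, so $\beta_k$ does not depend on $\tau_k$.

We now combine the positive and negative results.

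**Theorem 5.3.** *Let $0<\delta<\sigma<1$.*

*(i) Let the parameters $\mu,\omega,\tau$ be constant. The method (1.1), (1.5) is well defined and satisfies (1.4), for every problem satisfying Assumption 4.1 and every choice of Wolfe steps, if and only if $\sigma$ is admissible and*

$$\tau=1\quad\text{or}\quad\mu+\omega>0.$$

*(ii) Let each of the sequences $\mu_k,\omega_k,\tau_k,\Lambda_k$ be monotone. Then (1.4) holds, for every problem satisfying Assumption 4.1 and every choice of Wolfe steps satisfying Condition (D) and (5.1), if and only if*

$$\sum_k\Big(\mu_k+\omega_k+\frac1{1+\Lambda_k}\Big)=\infty\qquad\text{or}\qquad\lim_{k\to\infty}\tau_k\in\{1,\infty\}.\tag{5.19}$$

*Both equivalences remain true if only functions in $\mathcal F$ are considered.*

*Proof.* We prove (ii) first. Suppose that the series diverges. Then one of the monotone sequences $\omega_k$, $\mu_{k+1}$, $1/(2+\Lambda_k)$ is not summable. That sequence is either nonincreasing or eventually bounded below by a positive constant. Since $1+|l_k|\le2+\Lambda_k$, Corollary 4.4(i) applies.

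Suppose next that the series converges. If $\tau_k\to\infty$ or $\tau_k\to1$, then Corollary 4.4(ii) or (iii) applies. Otherwise $\lim\tau_k\in(1,\infty)$, and Theorem 5.1 applies with $S$ the set of all large integers.

For (i), if $\sigma$ is not admissible, the method can break down by Proposition 3.2. If $\sigma$ is admissible, all Wolfe steps satisfy Condition (D), and the claim follows from Theorem 3.1 and part (ii) with $\Lambda_k=\infty$.

All the examples used lie in $\mathcal F$, which proves the last statement. □

## 6. Discussions

For constant parameters and admissible $\sigma$, the members of (1.5) that can fail with Wolfe steps form exactly the half-line $\mu=\omega=0$, $\tau>1$. Its end point is the hybrid method of [7]. Under Assumption 4.1 the failure is cheap to prevent. By Corollary 4.4, it is enough to take $\omega_k=\omega_0/k$ with $\omega_0\in(0,1]$ and $(\tau+\omega_0)\sigma<1$, or to accept only those Wolfe steps for which $l_k\ge-k$.

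Our counterexamples concern the Wolfe conditions themselves. We do not claim that a particular line search code selects the steps used in them.

For parameter sequences that are not monotone, our conditions do not quite meet. Divergence of the series in (5.19) is then no longer sufficient. For instance, Theorem 5.1 applies to the Wolfe search with $\mu_k=0$, $\tau_k=2$, $\omega_k=0$ at the multiples of a fixed integer, and $\omega_k=1$ elsewhere. Theorem 4.3(a) tests all sets of positive lower density, whereas Theorem 5.1 needs a set with bounded gaps on which $\tau_k$ also stays away from $1$. We leave open the exact criterion for such irregular sequences.
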